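# Optimal Rates of Shared-Point Algorithms for Common Minimizers of Infinitely Many Smooth Convex Functionals with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid algorithm of Jitpeera, Witthayarat, and Kumam evaluates an infinite family of nonexpansive mappings at one shared point in each step. We determine the best rates of such algorithms when the mappings are gradient steps of convex functionals with $L$-Lipschitz gradients, a common minimizer, and unknown minimal values. Only rounds of evaluations are counted. In a separable infinite-dimensional Hilbert space, the optimal worst-case order after $N$ rounds is $N^{-1/2}$ for the largest fixed point residual and $N^{-2/3}$ for the largest error in value. The lower bounds hold for randomized algorithms that see all values and gradients at any finite number of points per round. A special case of their algorithm attains the first rate, and a new strongly convergent hybrid algorithm attains the second. If each functional may be evaluated at its own point, the rates $N^{-1}$ and $N^{-2}$ become attainable. We give applications to complementarity problems, resolvents, and large finite families.

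## 1. Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, $P_C$ is the metric projection, and $x_0\in C$. A functional $f:H\to\mathbb R$ is *$L$-smooth* if it is Fréchet differentiable and $\nabla f$ is $L$-Lipschitz. Given $L$-smooth convex functionals $f_i$, the *common minimization problem* is to find a point of
$$\Theta=\bigcap_i\operatorname*{argmin}_C f_i,\tag{1.1}$$
which we assume to be nonempty. This is the set of common solutions of the variational inequalities $\mathrm{VI}(C,\nabla f_i)$. It is also the set of common fixed points of the mappings
$$T_i=P_C(I-L^{-1}\nabla f_i),\tag{1.2}$$
which are nonexpansive by the Baillon–Haddad theorem [1]. We measure the error of $x\in C$ by
$$\operatorname{Res}(x)=\sup_i\|x-T_ix\|,\qquad G(x)=\sup_i\Big(f_i(x)-\min_Cf_i\Big).\tag{1.3}$$

In 2008, Takahashi et al. [2] introduced the shrinking projection method. In 2011, Jitpeera et al. [3] studied the following extension for an infinite family of nonexpansive mappings, with $C_1=C$ and $x_1=x_0$:
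$$\begin{gathered}y_{n,i}=\alpha_{n,i}x_0+(1-\alpha_{n,i})T_iw_n,\\
C_{n+1}=\big\{z\in C_n:\|y_{n,i}-z\|^2\le\|x_n-z\|^2+\alpha_{n,i}(\|x_0\|^2+2\langle w_n-x_0,z\rangle)\ \ \forall i\big\},\\
x_{n+1}=P_{C_{n+1}}x_0.\end{gathered}\tag{1.4}$$
Here $w_n$ is computed from $x_n$ using two generalized mixed equilibrium problems and two variational inequalities. They obtained strong convergence, without a rate, and applied it to complementarity, multiobjective optimization, and smooth minimization. If the four auxiliary problems are trivial and $\alpha_{n,i}=0$, then (1.4) becomes
$$C_{n+1}=\{z\in C_n:\|T_ix_n-z\|\le\|x_n-z\|\ \ \forall i\},\qquad x_{n+1}=P_{C_{n+1}}x_0.\tag{1.5}$$
If a common fixed point lies within distance $R$ of $x_0$, a standard argument, recalled in Section 2, gives
$$\min_{1\le n\le N}\operatorname{Res}(x_n)\le 2R/\sqrt N.\tag{1.6}$$
For the mappings (1.2) with $C=H$, it follows that $\min_{n\le N}G(x_n)\le2LR^2/\sqrt N$.

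Much faster rates are known for neighboring problems. For one functional, Nesterov [4] obtained an error in value of order $N^{-2}$. The same order holds for a finite maximum of smooth convex functionals [5, Section 2.3], and hence for $G$ when the minimal values are known; see also Lan [6]. For $m$ functionals with unknown minimal values, minimizing their sum gives $G=O(mLR^2/N^2)$, which says nothing about infinite families. In 2023, Tanabe et al. [7] obtained the order $N^{-2}$ in multiobjective optimization. When $\Theta\neq\emptyset$, however, their merit function is the smallest of the errors in (1.3), whereas $G$ is the largest.

A distinctive feature of (1.4) is that all the $T_i$ are evaluated at the same point $w_n$. We ask how much an algorithm with this feature can be accelerated.

**Definition 1.1.** In each of its $N$ rounds, a *shared-point method* chooses finitely many points $w\in H$ and receives $f_i(w)$ and $\nabla f_i(w)$ for every $i$ and every chosen $w$. It then returns a point of $H$. Its choices are measurable functions of a random seed and the earlier answers, defined for all conceivable answers. A *separate-point method* may instead evaluate each $f_i$ at its own point $w_i$ in each round.

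Other computations, including the projection in (1.4), are not counted. For countable families, with $C=H$ separable and infinite-dimensional, we prove the following worst-case rates.

| Information | $G$ | $\operatorname{Res}$ |
|---|---|---|
| Shared points | exact order $LR^2N^{-2/3}$ | exact order $RN^{-1/2}$ |
| Separate points, or known minimal values | $O(LR^2N^{-2})$ | $O(RN^{-1})$ |

The first row is our main result. It shows that (1.6) can be improved only by a constant factor, even for gradient steps. The bound for $G$ can be improved to $N^{-2/3}$, and no further. The second row follows from known techniques. In Section 4 we also treat finite families: polynomially many functionals in polynomial dimension already rule out the order $N^{-2}$ for methods with one point per round.

Our algorithm combines (1.5) with the three-sequence form of acceleration [4, 8], which Lan [6] combined with level cuts. In the lower bounds we use maxima of affine functions with decreasing offsets [9], smoothing by infimal convolution [10], and the hiding of directions from randomized methods [11]. The new ingredient is a tree of decoy functionals. A gradient of the hard functional may point almost directly at the solution, but the method cannot tell which functional is the hard one.

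## 2. Preliminaries

Let $f$ be $L$-smooth and convex, and put $\Lambda_f(w,z)=f(w)+\langle\nabla f(w),z-w\rangle$. We use the standard inequalities
$$\Lambda_f(w,z)\le f(z)\le\Lambda_f(w,z)+\tfrac L2\|z-w\|^2,\qquad\|\nabla f(z)\|^2\le2L\big(f(z)-\inf_Hf\big).\tag{2.1}$$
Suppose that $\tau_n\in(0,1]$, $y_1=x_1$, and
$$w_n=(1-\tau_n)y_n+\tau_nx_n,\qquad y_{n+1}=(1-\tau_n)y_n+\tau_nx_{n+1}.\tag{2.2}$$
Since $y_{n+1}-w_n=\tau_n(x_{n+1}-x_n)$, (2.1) gives
$$f(y_{n+1})\le(1-\tau_n)f(y_n)+\tau_n\Lambda_f(w_n,x_{n+1})+\tfrac L2\tau_n^2\|x_{n+1}-x_n\|^2.\tag{2.3}$$

The first four lemmas are known.

**Lemma 2.1** (see [12]). *Let $\varphi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex, and lower semicontinuous, and let*
$$\mathcal E\varphi(x)=\min_v\{\varphi(v)+\tfrac12\|x-v\|^2\}.$$
*The unique minimizer $v=\operatorname{prox}_\varphi x$ is characterized by $x-v\in\partial\varphi(v)$. The functional $\mathcal E\varphi$ is convex and $1$-smooth, with gradient $x-v$ at $x$. It has the same infimum and the same minimizers as $\varphi$.*

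We write $f\sim_x\tilde f$ if $f$ and $\tilde f$ have the same value and the same gradient at $x$. For $\varphi,\psi$ as in Lemma 2.1, the definition of $\mathcal E$ shows that
$$\varphi\le\psi\ \text{ and }\ \varphi(\operatorname{prox}_\varphi x)=\psi(\operatorname{prox}_\varphi x)\quad\Longrightarrow\quad\mathcal E\varphi\sim_x\mathcal E\psi.\tag{2.4}$$

**Lemma 2.2** (cf. [2]). *Let $C_1\supset C_2\supset\cdots$ be closed convex sets containing a point $p$ with $\|p-x_0\|\le R$, and let $x_n=P_{C_n}x_0$. Then $\{x_n\}$ converges strongly, and*
$$\|x_n-x_0\|\le R,\qquad\|x_n-p\|\le R,\qquad\sum_{n\ge1}\|x_{n+1}-x_n\|^2\le R^2.$$

*Proof.* For $z\in C_n$ we have $\|z-x_n\|^2\le\|z-x_0\|^2-\|x_n-x_0\|^2$. Apply this with $z=p$ and with $z=x_k$, $k>n$. □

In (1.5), $x_{n+1}\in C_{n+1}$ gives $\|x_n-T_ix_n\|\le2\|x_{n+1}-x_n\|$. Thus Lemma 2.2 proves (1.6).

**Lemma 2.3** (cf. [4, 8]). *Let $p$ minimize an $L$-smooth convex $f$ over $H$. Use (2.2) with $\tau_n=2/(n+1)$ and $x_{n+1}=x_n-\frac n{2L}\nabla f(w_n)$. Then*
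$$\frac{n(n+1)}{2L}\big(f(y_{n+1})-f(p)\big)+\|x_{n+1}-p\|^2\le\|x_1-p\|^2.$$

*Proof.* We have $\Lambda_f(w_n,x_{n+1})\le f(p)+\langle\nabla f(w_n),x_{n+1}-p\rangle$ and
$$\tfrac nL\langle\nabla f(w_n),x_{n+1}-p\rangle=\|x_n-p\|^2-\|x_{n+1}-p\|^2-\|x_{n+1}-x_n\|^2.$$
Subtract $f(p)$ in (2.3), multiply by $n(n+1)/(2L)$, and sum. □

**Lemma 2.4** (cf. [5, 6]). *Let $\operatorname{dist}(x_0,\Theta)\le R$ and $b_i\ge\min_Cf_i$. Use (2.2) with $\tau_n=2/(n+1)$ and $x_n=P_{C_n}x_0$, where $C_1=C$ and*
$$C_{n+1}=\{z\in C_n:\Lambda_{f_i}(w_n,z)\le b_i\ \ \forall i\}.$$
*Then $f_i(y_{N+1})\le b_i+2LR^2/N^2$ for all $i$ and all $N\geq1$.*

*Proof.* By (2.1), $\Theta\subset C_n$. For $\delta_n=f_i(y_n)-b_i$, (2.3) gives
$$n(n+1)\delta_{n+1}\le(n-1)n\,\delta_n+2L\|x_{n+1}-x_n\|^2.$$
Sum and apply Lemma 2.2. □

All our lower bounds are built from the following object.

**Definition 2.5.** A *ladder* of length $K$ and margin $\sigma>0$ consists of positive numbers $\pi_1,\dots,\pi_K$, real numbers $c_1\ge\dots\ge c_K$, and affine functions
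$$\ell_t(u)=a_t-\langle g_t,u\rangle,\qquad u\in\mathbb R^K,\quad1\le t\le K.$$
Here $\|g_t\|\le1$, the entries of $g_t$ are nonnegative, and its first $t-1$ entries vanish. With $g_0=0$ and $\pi^k=(\pi_1,\dots,\pi_k,0,\dots,0)$, we require:

(L1) $\ell_t(\pi^k)\le c_k$ for $1\le t\le k\le K$;

(L2) $\ell_t(g_j)\ge\ell_{t+1}(g_j)+\sigma$ for $1\le t<K$ and $0\le j\le t$;

(L3) $\ell_t(g_j)\ge c_t+\sigma$ for $1\le t\le K$ and $0\le j\le t$.

Let $d_1,\dots,d_K\in H$ be orthonormal, and put $Ux=(\langle x,d_s\rangle)_{s=1}^K$. Let $Q$ be either $H$ or the closed ball of radius $R$ about $0$, with indicator function $\iota_Q$. For $1\le t\le k\le K$, define
$$h_{t,k}=\max\{\ell_1,\dots,\ell_t,c_k\},\qquad f_{t,k}=\mathcal E(h_{t,k}\circ U+\iota_Q).\tag{2.5}$$
If $Q=H$, put $\hat x=x$. Otherwise, let $\hat x$ be the projection of $x$ onto the ball of radius $R+1$ about $0$.

**Lemma 2.6.** *Let $x\in H$ and $1\le t\le k\le K$.*

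(a) *If $|\langle g_s-g_{s+1},U\hat x\rangle|\le\sigma$ for $t\le s<k$, then $f_{k,k}\sim_xf_{t,k}$.*

(b) *If $\sum_{s\ge t}\langle\hat x,d_s\rangle^2\le\sigma^2/4$, then $f_{k,k}\sim_xf_{t,k}\sim_xf_{t,t}$. In particular, $f_{k,k}(x)\ge c_t$.*

*Proof.* Let $v$ be the proximal point of $x$ for $h_{t,k}\circ U+\iota_Q$. The optimality condition gives $g\in\operatorname{conv}\{g_0,\dots,g_t\}$ and $\rho\in(0,1]$ such that
$$v=P_Q(x+U^*g)=\rho(x+U^*g).$$
If $Q$ is a ball, then $\|\rho x\|\le R+1$. So in both cases $\rho x=\rho'\hat x$ for some $\rho'\in[0,1]$, and
$$Uv=\rho'U\hat x+g',\qquad g'=\rho g\in\operatorname{conv}\{g_0,\dots,g_t\}.$$

(a) For $t\le s<k$, (L2) yields
$$\ell_s(Uv)-\ell_{s+1}(Uv)\ge\sigma-\rho'\langle g_s-g_{s+1},U\hat x\rangle\ge0.$$
Hence $h_{k,k}(Uv)=h_{t,k}(Uv)$. Since $h_{t,k}\le h_{k,k}$, (2.4) applies.

(b) We have $|\langle g_s,U\hat x\rangle|\le\sigma/2$ for all $s\ge t$, so (a) applies. By (L3), $\ell_t(Uv)\ge c_t\ge c_k$, and hence $h_{t,t}(Uv)=h_{t,k}(Uv)$. Since $h_{t,k}\le h_{t,t}$, (2.4) applies again. Finally, $f_{t,t}\ge c_t$ everywhere. □

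## 3. Main Results

Let $\mathcal F(L,R)$ be the class of finite or countable families of $L$-smooth convex functionals that have a common minimizer over $H$ within distance $R$ of $x_0$. For these families we take $C=H$, so that $\operatorname{Res}(x)=L^{-1}\sup_i\|\nabla f_i(x)\|$.

**Theorem 3.1.** *Let $H$ be separable and infinite-dimensional, and let $L,R>0$, $N\ge1$, and $\eta\in(0,1)$. For every shared-point method with $N$ rounds, the following hold.*

(i) *There is a countable family in $\mathcal F(L,R)$ for which, with probability at least $1-\eta$, the output $x$ satisfies*
$$G(x)\ge\frac{LR^2}{7(N+1)^{2/3}}.$$

(ii) *There is a countable family in $\mathcal F(L,R)$ for which, with probability at least $1-\eta$, the output $x$ satisfies*
$$\operatorname{Res}(x)\ge\frac R{10\sqrt{N+1}}.$$

*Proof.* The substitution $f\mapsto L\lambda^2f((\cdot-x_0)/\lambda)$ lets us assume that $x_0=0$, that $L=1$, and that $R$ has any convenient value. There are four steps.

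*Step 1. We construct the families.*

Let $M>N$, and let $\mathcal K\subset\{1,\dots,M\}$ be nonempty. Suppose that for each $K\in\mathcal K$ we have a ladder of length $K$ with all $\pi_s=1$. Let $\sigma\le1$ be a common margin.

A *word* is a nonempty sequence of at most $M$ positive integers, and $\nu|s$ denotes the first $s$ letters of a word $\nu$. Fix an orthonormal basis $\{e_\nu\}$ of $H$ indexed by the words. Our functionals are indexed by the countable set of words whose length lies in $\mathcal K$.

Let $\omega$ be any word, and let $i$ be an index of length $K$. Let $k=k(i,\omega)$ be the length of their longest common initial segment. If $k=0$, put $f_i^\omega=0$. Otherwise, let $f_i^\omega$ be the functional $f_{k,k}$ of (2.5), formed with the ladder of length $K$, the vectors $d_s=e_{i|s}$, and $Q=H$.

Suppose that $\omega$ has length $M$, and put $p=\sum_{s=1}^Me_{\omega|s}$. For an index $i$ with $k\ge1$ we have $Up=\pi^k$, so $h_{k,k}(Up)=c_k$ by (L1). By Lemma 2.1, $p$ minimizes $f_i^\omega$, with minimal value $c_k$. Thus $\{f_i^\omega\}_i\in\mathcal F(1,R)$ with $R=\sqrt M$.

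*Step 2. We find $\omega$ of length $M$ such that, with probability at least $1-\eta$, the output $x$ on $\{f_i^\omega\}_i$ satisfies*
$$\sum_{s>N}\langle x,e_{\omega|s}\rangle^2\le\sigma^2/4.\tag{3.1}$$

Consider an auxiliary run in which round $t$ is answered by the family $\{f_i^{\omega|t}\}_i$. Let $X_t$ be the finite set of points chosen in round $t$ of this run, and let $X_{N+1}$ consist of its output. The set $X_t$ depends only on the seed and on $\omega_1,\dots,\omega_{t-1}$. We can therefore choose the letters one at a time.

Let $t\le N+1$, and suppose that $\omega_1,\dots,\omega_{t-1}$ are fixed. Let $H_{t,b}$ be the closed span of those $e_\nu$ for which $\nu$ begins with $(\omega_1,\dots,\omega_{t-1},b)$. These subspaces are orthogonal for different $b$. Hence
$$\max_{w\in X_t}\|P_{H_{t,b}}w\|\to0\qquad(b\to\infty)$$
for every seed, and therefore in probability. Choose $\omega_t=b$ so that this maximum exceeds $\sigma/2$ with probability at most $\eta/(N+1)$. Choose any letters after $\omega_{N+1}$ arbitrarily.

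With probability at least $1-\eta$, none of these $N+1$ exceptional events occurs. Fix such a seed, and let $t\le N$ and $w\in X_t$.

- If $k(i,\omega)<t$, then $f_i^\omega=f_i^{\omega|t}$.
- If $k(i,\omega)\ge t$, then $k(i,\omega|t)=t$ and $e_{i|s}\in H_{t,\omega_t}$ for all $s\ge t$. Lemma 2.6(b) gives $f_i^\omega\sim_wf_i^{\omega|t}$.

By induction on $t$, the true run coincides with the auxiliary run. The choice of $\omega_{N+1}$ now gives (3.1).

*Step 3. We prove (i).*

Take $M=2N+2$, $\mathcal K=\{M\}$, $\beta=\frac12M^{-2/3}$, and $\gamma=M\beta^2=\frac14M^{-1/3}$. Define
$$\ell_t(u)=-\beta t-\gamma u_t-\beta\sum_{s=t}^Mu_s,\qquad c_k=-\beta(k+1)-\gamma.\tag{3.2}$$
Condition (L1) holds with equality. Since $M\ge4$, we have
$$(\beta+\gamma)^2\le\big(\tfrac7{12}\big)^2M^{-2/3}<\beta,\qquad\|g_j\|^2\le(\beta+\gamma)^2+M\beta^2<\beta+\gamma<1.$$
The entries $g_{j,s}$ of $g_j$ lie in $[0,\beta+\gamma]$. Consequently,
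$$\begin{aligned}\ell_t(g_j)-\ell_{t+1}(g_j)&=\beta-(\beta+\gamma)g_{j,t}+\gamma g_{j,t+1}>0,\\
\ell_t(g_j)-c_t&=\beta+\gamma-\langle g_t,g_j\rangle>0.\end{aligned}$$
So (3.2) is a ladder with some positive margin.

Suppose that (3.1) holds. Lemma 2.6(b), applied to the index $i=\omega$ with $t=N+1$, gives
$$G(x)\ge c_{N+1}-c_M=\frac{\beta M}2=\frac{R^2}{4M^{2/3}}\ge\frac{R^2}{7(N+1)^{2/3}}.$$

*Step 4. We prove (ii).*

Take $M=N+1$, $\mathcal K=\{1,\dots,M\}$, and $\kappa=1/5$. For each $K\in\mathcal K$, put $m_t=K-t+1$ and
$$\ell_t(u)=-\frac{\kappa^2}{m_t}-\frac\kappa{m_t}\sum_{s=t}^Ku_s\quad(t<K),\qquad\ell_K(u)=-\kappa^2-\frac\kappa2u_K,\qquad c_k=-\frac\kappa{2m_k}.\tag{3.3}$$

For $t\le k$ we have $m_t\le(k-t+1)m_k$. Hence $\ell_t(\pi^k)\le-\kappa/m_k$ if $t<K$. Also $\ell_K(\pi^K)\le-\kappa/2$. This proves (L1). Next,
$$\langle g_t,g_j\rangle=\frac{\kappa^2}{m_j}\quad(1\le j\le t<K),\qquad\langle g_K,g_j\rangle=\frac{\kappa^2}{2m_j}\quad(1\le j<K),\qquad\|g_K\|^2=\frac{\kappa^2}4.$$
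Thus, for $0\le j\le t$, the difference $\ell_t(g_j)-\ell_{t+1}(g_j)$ equals $\kappa^2(1/m_{t+1}-1/m_t)>0$ if $t<K-1$. It is at least $\kappa^2/4$ if $t=K-1$. Moreover, $\ell_t(g_j)\ge-2\kappa^2/m_t>c_t$ for every $t\le K$. So (3.3) is a ladder.

Suppose that (3.1) holds, and put $u_s=\langle x,e_{\omega|s}\rangle$. Since $u_M\le1/2$, there is a least $K$ with $u_K\le1/2$. Consider the index $i=\omega|K$, and put
$$v=(u_1,\dots,u_K)+g_K,\qquad\theta=v_K-\tfrac12\le\tfrac\kappa2.$$
Then $\ell_K(v)=-\kappa^2-\kappa/4-\kappa\theta/2$.

We have $v_s>1/2$ for $s<K$, so $\ell_t(v)\le-\kappa/2-\kappa\theta/m_t$ for $t<K$. Hence each of the numbers $\ell_1(v),\dots,\ell_{K-1}(v),c_K$ is at most $-\kappa/2-\mu\theta$ for some $\mu\in[0,\kappa/2]$. For every such $\mu$,
$$\ell_K(v)+\frac\kappa2+\mu\theta=\frac\kappa4-\kappa^2-\Big(\frac\kappa2-\mu\Big)\theta\ge\frac\kappa4-\frac{5\kappa^2}4=0.$$
Therefore $-g_K\in\partial h_{K,K}(v)$. By Lemma 2.1, the proximal point of $x$ is $x+U^*g_K$. It follows that
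$$\operatorname{Res}(x)\ge\|\nabla f_i^\omega(x)\|=\|g_K\|=\frac1{10}=\frac R{10\sqrt{N+1}}.\qquad\square$$

By (1.6), part (ii) is sharp up to a constant. The next theorem shows the same for part (i). Its algorithm allows constraints, uses one point per round, and needs neither function values nor $R$ nor $N$.

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $\{f_i\}$ be any family of $L$-smooth convex functionals with $\Theta\ne\emptyset$, and let $T_i$ be given by (1.2). Put $C_1=C$, $x_1=y_1=x_0\in C$, $\tau_n=n^{-1/3}$, and*
$$\begin{gathered}w_n=(1-\tau_n)y_n+\tau_nx_n,\\
C_{n+1}=\big\{z\in C_n:\langle\nabla f_i(w_n),z-T_iw_n\rangle\le\tfrac L2\|T_iw_n-w_n\|^2\ \ \forall i\big\},\\
x_{n+1}=P_{C_{n+1}}x_0,\qquad y_{n+1}=(1-\tau_n)y_n+\tau_nx_{n+1}.\end{gathered}\tag{3.4}$$
*Then $\{x_n\}$ and $\{y_n\}$ converge strongly to $P_\Theta x_0$. With $R=\operatorname{dist}(x_0,\Theta)$,*
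$$G(y_{N+1})\le\frac{8LR^2}{N^{2/3}}\qquad\text{for all }N\ge1.\tag{3.5}$$

For $C=H$, the inequality defining $C_{n+1}$ reads $\|T_iw_n-z\|\le\|w_n-z\|$. In that case the choice $\tau_n\equiv1$ would give (1.5).

*Proof.* Put $p=P_\Theta x_0$.

*Step 1. The sequences are well defined.*

The point $T_iw_n$ minimizes $\Lambda_{f_i}(w_n,v)+\frac L2\|v-w_n\|^2$ over $v\in C$. So the $i$th inequality in (3.4) is equivalent to
$$\Lambda_{f_i}(w_n,z)\le\min_{v\in C}\big\{\Lambda_{f_i}(w_n,v)+\tfrac L2\|v-w_n\|^2\big\}.\tag{3.6}$$
By (2.1), the right side is at least $\min_Cf_i$. For $z\in\Theta$, the left side is at most $\min_Cf_i$. Hence each $C_n$ is a closed convex set containing $\Theta$, and Lemma 2.2 applies. By convexity, $y_n\in C$ and $\|y_n-p\|\le R$.

*Step 2. We prove (3.5).*

Fix $i$, and write $\Delta_n=f_i(y_n)-f_i(p)$ and $\delta_n=\|x_{n+1}-x_n\|$. Put
$$s_n=\frac1{n^{2/3}+n^{1/3}+1},\qquad v=(1-s_n)y_{n+1}+s_np\in C.$$
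Then $v-w_n=s_n(p-y_{n+1})+\tau_n(x_{n+1}-x_n)$. Using (3.6) with $z=x_{n+1}$, we get
$$\begin{aligned}\Lambda_{f_i}(w_n,x_{n+1})-f_i(p)&\le f_i(v)-f_i(p)+\tfrac L2\|v-w_n\|^2\\&\le(1-s_n)\Delta_{n+1}+Ls_n^2R^2+L\tau_n^2\delta_n^2.\end{aligned}$$
Substitution in (2.3) gives
$$(1-\tau_n+\tau_ns_n)\Delta_{n+1}\le(1-\tau_n)\Delta_n+L\tau_ns_n^2R^2+\tfrac32L\tau_n^2\delta_n^2.$$
We have $1-\tau_n=(n-1)\tau_ns_n$, $s_n\le n^{-2/3}$, and $\tau_n/s_n\le3n^{1/3}$. Dividing by $\tau_ns_n$ therefore yields
$$n\Delta_{n+1}\le(n-1)\Delta_n+LR^2n^{-2/3}+\tfrac92Ln^{1/3}\delta_n^2.$$
Sum over $n\le N$, using $\sum_{n\le N}n^{-2/3}\le3N^{1/3}$ and $\sum_n\delta_n^2\le R^2$. We obtain $N\Delta_{N+1}\le\frac{15}2LR^2N^{1/3}$ for every $i$, which proves (3.5).

*Step 3. We identify the limit.*

By Lemma 2.2, $x_n\to z$ for some $z\in C$ with $\|z-x_0\|\le R$. The point $y_n$ is a convex combination of $x_1,\dots,x_n$. Since $\sum\tau_n=\infty$, the weight of each fixed $x_k$ tends to zero, so $y_n\to z$. By (3.5) and continuity, $z\in\Theta$. Hence $z=p$. □

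The lower bounds of Theorem 3.1 fail if the evaluation points need not be shared, or if the minimal values are given.

**Corollary 3.3.** *On $\mathcal F(L,R)$, there is a deterministic separate-point method with $2N+1$ rounds whose output satisfies*
$$G(x)\le4LR^2/N^2,\qquad\operatorname{Res}(x)\le3R/N.$$
*If the numbers $\min f_i$ are given, a shared-point method achieves the same bounds in $N$ rounds.*

*Proof.* Apply Lemma 2.3 to each $f_i$ for $N$ rounds, starting at $x_0$, and use one more round to read the final value $b_i$. Then $\min f_i\le b_i\le\min f_i+2LR^2/N^2$. Lemma 2.4 now gives the bound for $G$, and (2.1) gives the bound for $\operatorname{Res}$. If the minimal values are known, use them as the $b_i$. □

## 4. Some Applications

### 4.1. Complementarity Problem

Let $C$ be a closed convex cone with dual cone $C^*$, and let $E_i:C\to H$ be $(1/L)$-inverse-strongly monotone. We seek $x\in C$ such that
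$$E_ix\in C^*,\qquad\langle x,E_ix\rangle=0\qquad\text{for all }i.\tag{4.1}$$
The solutions are the common fixed points of the nonexpansive mappings $T_i=P_C(I-L^{-1}E_i)$. Since $P_Cy-y\in C^*$ for every $y$, we have $\operatorname{dist}(E_ix,C^*)\le L\|x-T_ix\|$.

Suppose that a solution lies within distance $R$ of $x_0$. By (1.6), one of the first $N$ iterates of (1.5) then satisfies $\sup_i\operatorname{dist}(E_ix,C^*)\le2LR/\sqrt N$. This order cannot be improved, even for gradients on the positive cone.

**Corollary 4.1.** *Let $H=\ell^2$, $C=\ell^2_+$, $x_0=0$, and $\eta\in(0,1)$. For every shared-point method with $N$ rounds, there are countably many $L$-smooth convex $f_i$ with the following properties. Problem (4.1) with $E_i=\nabla f_i$ has a solution of norm $R$, and with probability at least $1-\eta$ the output satisfies*
$$\sup_i\operatorname{dist}(E_ix,C^*)\ge\frac{LR}{10\sqrt{N+1}}.$$

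*Proof.* In the proof of Theorem 3.1(ii), let the $e_\nu$ be the standard basis vectors. Then $p\in C$ and $\nabla f_i(p)=0$, so $p$ solves (4.1). Every gradient has the form $-U^*g$ with $g\ge0$, and so lies in $-C$. Since $C^*=C$, its distance from $C^*$ equals its norm. □

### 4.2. Optimization Problem

As in [3, Section 4.2], a proper lower semicontinuous convex functional $h_i$ can be minimized through the resolvent of the bifunction $h_i(y)-h_i(x)$. With parameter $r>0$, this resolvent is $\operatorname{prox}_{rh_i}$. Metric projections are the special case of indicator functions. For infinite families, general resolvents turn out to be harder than projections.

**Corollary 4.2.** *Let $H$ be separable and infinite-dimensional, and fix $r>0$ and $\eta\in(0,1)$. Consider countable families $T_i=\operatorname{prox}_{rh_i}$ with a common fixed point within distance $R$ of $x_0$, and methods that evaluate all $T_i$ at finitely many shared points in each of $N$ rounds.*

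(i) *For every such method, there are Lipschitz convex $h_i$ for which $\operatorname{Res}(x)\ge R/(10\sqrt{N+1})$ with probability at least $1-\eta$.*

(ii) *If all $T_i$ are metric projections, a deterministic method achieves $\operatorname{Res}(x)\le2R/N$.*

*Proof.* (i) For $L=1$, the functionals in Theorem 3.1(ii) have the form $\mathcal E\varphi_i$, where $\varphi_i$ is a finite maximum of continuous affine functions. Take $h_i=\varphi_i/r$. Then $T_i=I-\nabla\mathcal E\varphi_i$.

(ii) If $T_i=P_{K_i}$, put $f_i(x)=\mathcal E\iota_{K_i}(x)=\frac12\|x-T_ix\|^2$. Its value and gradient are determined by $T_ix$. Apply Lemma 2.4 with $L=1$ and $b_i=0$. □

### 4.3. Minimization Problem

Finally, we consider $m<\infty$ functionals and methods that use one point per round.

**Theorem 4.3.** *Let $L,R>0$ and $N\ge1$.*

(i) *For every $m\geq1$, there is a deterministic shared-point method with $N$ rounds and one point per round such that, on every family of $m$ functionals in $\mathcal F(L,R)$,*
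$$G(x)\le\frac{24LR^2\sqrt{\log_2(2m)}}N.$$

(ii) *Let $S$ be an integer with $1\le S\le N^{2/3}$, let $m=(32N)^{6S}$, and let $H$ be separable with $\dim H\ge5Nm$. For every shared-point method with $N$ rounds and one point per round, there is a family of $m$ functionals in $\mathcal F(L,R)$ such that, with probability at least $3/4$,*
$$G(x)\ge\frac{LR^2\sqrt S}{144N}.$$

*Proof.* We may assume that $L=1$ and $x_0=0$.

*Step 1. We prove (i).*

Put $A=\log_2(2m)$. If $A\ge N/8$, the claim follows from (3.5). Assume that $A<N/8$, put $\varepsilon=8\sqrt{8A}\,R/N$, and let $p$ be a common minimizer with $\|p\|\le R$.

We work in stages, beginning at $0$ with all indices active. In each stage, run the method of Lemma 2.3 on the average $\bar f$ of the active functionals. Each step uses two rounds, one at $w_n$ and one at $y_{n+1}$. Stop at the first $n=k$ for which at least half of the active indices satisfy $\|\nabla f_i(y_{k+1})\|\le\varepsilon$. Deactivate those indices, record $b_i=f_i(y_{k+1})$ for them, and start the next stage at $x_k$.

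If a stage does not stop at step $n$, then $\bar f(y_{n+1})-\bar f(p)\ge\varepsilon^2/4$ by (2.1). Lemma 2.3 then gives
$$\|x_{n+1}-p\|^2\le\|x_1-p\|^2-n(n+1)\varepsilon^2/8.$$
Hence every stage stops, and the stage lengths satisfy $\sum(k-1)^2\le8R^2/\varepsilon^2$. There are at most $A$ stages. By the Cauchy–Schwarz inequality, they use at most
$$2A+2\sqrt{8A}\,R/\varepsilon\le N/2$$
rounds.

All iterates lie within distance $R$ of $p$, so convexity gives $b_i\le\min f_i+\varepsilon R$. Apply Lemma 2.4 in the remaining rounds. Since $N>8$, we obtain
$$G(x)\le\varepsilon R+8R^2/N^2\le24R^2\sqrt A/N.$$

*Step 2. We construct a ladder for (ii).*

Put $q=\lceil(N+2)/S\rceil$, $K=Sq$, and $J=\{q,2q,\dots,K\}$. Then $N+2\le K\le3N$ and $K\le q^3$. Let
$$\gamma=\frac1{16q},\qquad\alpha=\frac1{64q^2},\qquad\beta=\alpha\sqrt q,\qquad\zeta=\frac1{16\sqrt q},$$
and define
$$\begin{gathered}\ell_t(u)=-\alpha t-\gamma u_t-\beta\sum_{s\in J,\ s\ge t}u_s-\zeta u_K,\\
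c_k=-\alpha k-\tfrac34\gamma\quad(k<K),\qquad c_K=-\alpha K-\tfrac34\gamma-\zeta\sqrt K.\end{gathered}\tag{4.2}$$
Let $\pi_s=1$ for $s\notin J$, let $\pi_s=\sqrt q$ for $s\in J\setminus\{K\}$, and let $\pi_K=\sqrt K$. Then $\|\pi^K\|^2\le3K$. By scaling, we take $R=\sqrt{3K}$.

The interval $[t,k]$ contains at least $(k-t)/q-1$ elements $s$ of $J$, and each satisfies $\beta\pi_s\ge\alpha q=\gamma/4$. Together with $\pi_t\ge1$, this gives (L1). Since $\beta\le\gamma/4$ and $\alpha=4\gamma^2$, for $t<K$ we have
$$\ell_t(g_j)-\ell_{t+1}(g_j)\ge\alpha-(\beta+\gamma)^2\ge\alpha/2.$$
Also, $\|g_j\|\le\gamma+\alpha\sqrt K+\zeta\le\frac9{64}q^{-1/2}$, so $\|g_j\|^2\le\gamma/2$. Hence $\ell_t(g_j)-c_t\ge\gamma/4\ge\alpha$. Thus (4.2) is a ladder with margin $\sigma=\alpha/2$.

We record two further properties of this ladder. The function $h_{t,k}$ depends only on the coordinates in $\{1,\dots,t\}\cup J$. The vector $g_s-g_{s+1}$ is supported on $\{s,s+1\}$.

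*Step 3. We construct the family.*

Let $B=(32N)^6$ and $[B]=\{1,\dots,B\}$. Fix an orthonormal system consisting of vectors $e_\nu$ for $\nu\in\bigcup_{r=1}^S[B]^r$, and vectors $e'_{s,b}$ for $s\in\{1,\dots,K\}\setminus J$ and $b\in[B]$. It has at most $2m+KB\le5Nm$ members.

Draw $\omega\in[B]^K$ uniformly and independently of the seed, and put $\bar\omega=(\omega_q,\omega_{2q},\dots,\omega_K)$. For each of the $m$ indices $i\in[B]^S$, let
$$d^i_{rq}=e_{i|r}\quad(1\le r\le S),\qquad d_s^i=e'_{s,\omega_s}\quad(s\notin J).$$
Put $k(\bar\omega)=K$. For $i\ne\bar\omega$, put $k(i)=rq-1$, where $r$ is the first position at which $i$ and $\bar\omega$ differ. Since $q\ge2$, we have $k(i)\ge1$.

Let $f^i_{t,k}$ be the functionals (2.5) formed with the vectors $d_s^i$ and the ball $Q$ of radius $R$. Our family is $f_i=f^i_{k(i),k(i)}$.

Put $p=\sum_s\pi_sd_s^{\bar\omega}\in Q$. The vector $(\langle p,d^i_s\rangle)_s$ agrees with $\pi^{k(i)}$ on $\{1,\dots,k(i)\}\cup J$. By (L1), $p$ minimizes every $f_i$, with minimal value $c_{k(i)}$.

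*Step 4. We prove (ii).*

For $t\le N+1$, put $r_t=\lfloor t/q\rfloor+1\le S$ and $k_t=r_tq-1\ge t$. Observe that $k(i)\ge t$ implies $k(i)\ge k_t$.

In round $t$ of an auxiliary run, answer for the index $i$ with $f_i$ if $k(i)<t$, and with $f^i_{t,k_t}$ otherwise. These functionals depend only on $\omega_1,\dots,\omega_t$. Let $z_t$ be the point chosen in round $t$ of this run, and let $z_{N+1}$ be its output. Then $z_t$ depends only on the seed and on $\omega_1,\dots,\omega_{t-1}$.

Let $V_t$ be spanned by the $d_s^{\bar\omega}$ with $s\ge t$, together with all $e_\nu$ for which $\nu$ begins with $\bar\omega|r_t$. Given the seed and $\omega_1,\dots,\omega_{t-1}$, each member of our orthonormal system lies in $V_t$ with probability at most $1/B$. Indeed, its membership prescribes a letter $\omega_s$ with $s\ge t$. Hence
$$\mathbb E\|P_{V_t}\hat z_t\|^2\le(R+1)^2/B\le16N/B.$$
We have $\sigma^{-2}=2^{14}q^4$ and $q\le3N$. By Markov's inequality, $\|P_{V_t}\hat z_t\|\le\sigma/2$ for all $t\le N+1$, except with probability at most
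$$(N+1)\cdot\frac{64N}{\sigma^2B}\le\frac{81\cdot2^{21}N^6}{2^{30}N^6}<\frac14.$$

Outside this exceptional event, every auxiliary answer is a true answer.

- If $k(i)<t$, this holds by definition.
- If $k(i)=k_t$, then $d^i_s=d_s^{\bar\omega}\in V_t$ for $t\le s\le k_t$. Since $g_s-g_{s+1}$ is supported on $\{s,s+1\}$ and has norm at most $2$, Lemma 2.6(a) gives $f_i\sim_{z_t}f^i_{t,k_t}$.
- If $k(i)>k_t$, then $i|r_t=\bar\omega|r_t$, so $d_s^i\in V_t$ for all $s\ge t$. Lemma 2.6(b), used with $k=k(i)$ and with $k=k_t$, gives $f_i\sim_{z_t}f^i_{t,t}\sim_{z_t}f^i_{t,k_t}$.

The two runs therefore coincide, and the output is $x=z_{N+1}$. Apply Lemma 2.6(b) to $i=\bar\omega$ with $t=N+1<K$. Since $R^2\le9N$, we obtain
$$G(x)\ge c_{N+1}-c_K\ge\zeta\sqrt K=\frac{\sqrt S}{16}\ge\frac{R^2\sqrt S}{144N}.$$
By averaging, there is a fixed $\omega$ for which this holds with probability at least $3/4$ over the seed. □

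**Remark 4.4.** A family can be padded with zero functionals. Hence, for $m\ge(32N)^6$ and separable $H$ with $\dim H\ge5Nm$, Theorems 3.2 and 4.3 show that the optimal worst-case value of $G$ with one shared point per round is
$$\frac{LR^2}N\min\big\{\sqrt{\log m},\,N^{1/3}\big\},$$
up to a factor $O(\sqrt{\log(2N)})$. We have not removed this factor, and we have not determined the optimal order of $G$ for smaller $m$ or that of $\operatorname{Res}$ for finite families.

## References

[1] J.-B. Baillon and G. Haddad, "Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones," *Israel Journal of Mathematics*, vol. 26, pp. 137–150, 1977.

[2] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 341, pp. 276–286, 2008.

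[3] T. Jitpeera, U. Witthayarat, and P. Kumam, "Hybrid algorithms of common solutions of generalized mixed equilibrium problems and the common variational inequality problems with applications," *Fixed Point Theory and Applications*, vol. 2011, Article ID 971479, 2011.

[4] Yu. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Mathematics Doklady*, vol. 27, pp. 372–376, 1983.

[5] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[6] G. Lan, "Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization," *Mathematical Programming*, vol. 149, pp. 1–45, 2015.

[7] H. Tanabe, E. H. Fukuda, and N. Yamashita, "An accelerated proximal gradient method for multiobjective optimization," *Computational Optimization and Applications*, vol. 86, pp. 421–455, 2023.

[8] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM Journal on Optimization*, vol. 16, pp. 697–725, 2006.

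[9] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *Journal of Complexity*, vol. 10, pp. 451–463, 1994.

[10] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *Journal of Complexity*, vol. 31, pp. 1–14, 2015.

[11] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Advances in Neural Information Processing Systems 29*, 2016.

[12] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, Cham, 2017.
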